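# Barycentric Projections from Arbitrarily Distant Sources: Symmetric Spaces and the Quarter-Pinching Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport plan on a Riemannian manifold can be turned into a map by taking the Fréchet mean of each destination law, or by averaging that law in the tangent space at its source. The second rule is a linearization, and existing estimates of its error deteriorate as the source moves away from the destinations. We show that on every symmetric space of nonpositive curvature the error is bounded by the spread of the destinations alone. For concentrated laws it is at most of the order of their variance, uniformly in the source, the dimension, and the rank. In particular, the log-Euclidean mean of positive definite matrices approximates their Karcher mean to second order, whatever their condition numbers. On Hadamard manifolds with curvature between $-\kappa^2$ and $-a^2$ and bounded curvature derivative, we prove a source-uniform bound when $\kappa<2a$. This threshold is exact. Beyond it, two arbitrarily close destinations can have an arbitrarily distant tangential average. Without the derivative bound, the same failure occurs under arbitrarily tight pinching.

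## 1 Introduction

Optimal transport is most useful when mass has to travel. In domain adaptation, for example, the destinations of a source point may be close to one another and far from the source. To use the plan as a map, one must replace these destinations by a single point.

In Euclidean space one takes their average, and the position of the source plays no role. On a manifold, You (2026) studies two replacements. The intrinsic projection $B_\pi(x)$ is the Fréchet mean of the destinations of $x$. The tangential projection $\widetilde B_\pi(x)$ averages their logarithms at $x$ and applies the exponential map. The first is optimal but requires iteration, while the second is explicit. That paper treats the tangential projection as a local surrogate and leaves open the problem of bounding the distance between the two in terms of curvature. In its experiments they nearly coincide on positive definite matrices, but separate on the sphere as the source recedes.

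A Taylor expansion compares the projections when the source is near its destinations. For a distant source there is reason to expect failure, even without a cut locus. In nonpositive curvature the exponential map stretches different directions at different exponential rates. A second-order error produced by a slow direction can therefore be amplified along a fast one. Positive definite matrices look especially unfavorable, since some directions are not stretched at all.

Our main finding is that this amplification occurs on general Hadamard manifolds, starting exactly at quarter pinching, but never occurs on a symmetric space. The paper makes four contributions.

1. We prove that on symmetric Hadamard manifolds, and on strictly quarter-pinched ones with bounded curvature derivative, destinations within distance $\rho$ of their mean satisfy
$$d\big(B_\pi(x),\widetilde B_\pi(x)\big)\le C\min\{\rho,\rho^2\}$$
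for every $\rho$ and every source $x$ (Theorem 7).
2. On symmetric spaces we give an explicit bound that is free of the dimension and the rank (Theorem 8). For concentrated laws it is optimal up to an absolute factor at every source distance.
3. We show that neither the pinching threshold nor the derivative bound can be relaxed (Theorem 10).
4. We deduce a comparison of the log-Euclidean and Karcher means that involves no condition number. For concentrated data we also obtain convergence of the unit-step mean iteration from every initial point, at a rate independent of that point.

Section 2 discusses earlier work, and Section 3 introduces the tensor that governs the error. Section 4 estimates this tensor. Section 5 gives the comparison theorems and their sharpness. Section 6 treats discrete couplings, and Section 7 concludes. Proofs are in the appendix.

## 2 Background

The problem connects the computation of means with the second-order geometry of the exponential map.

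### 2.1 Tangent-space averages and Fréchet means

The tangential projection is a unit gradient step for the Fréchet functional of Karcher (1977). The convergence theory of Afsari, Tron and Vidal (2013) places the initial point and the data in a common ball. In negative curvature its admissible step shrinks as that ball grows. Unit steps can fail for widely spread matrices (Bini and Iannazzo, 2013). Afham (2026) analyzes projected unit steps in the different, nonnegatively curved Bures–Wasserstein geometry. Pennec (2019) expands the logarithm under a small change of base point, which describes the tangential error for a nearby source.

For positive definite matrices, the tangential average at the identity is the log-Euclidean mean of Arsigny et al. (2007). The matrix logarithm contracts the affine-invariant distance (Bhatia, 2003), but the reverse Lipschitz constant grows with the condition number. We know of no earlier bound on the affine-invariant distance between the two means that avoids this dependence.

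### 2.2 Derivatives of the exponential map and pinching

Second derivatives of the exponential map are estimated by Kaul (1976), Lezcano-Casado (2020), and Criscitiello and Boumal (2023). These estimates are local or grow with the radius. We start from the same differentiated Jacobi equation, but measure both input and output at the far endpoint. Hirai, Nieuwboer and Walter (2023) use related divided differences to prove that squared distance is self-concordant on symmetric spaces. Their inequality is relative to the Hessian of squared distance, which grows with the source distance.

Quarter pinching is familiar from the regularity of horospherical foliations (Hirsch and Pugh, 1975). The underlying condition, that the fastest rate be less than twice the slowest, also governs nonstationary linearization (Guysinsky and Katok, 1998). Our pinched estimate uses that mechanism. The symmetric case needs a different argument. There we borrow a device from the theory of operator Lipschitz functions, in which a ratio is written as an average of imaginary powers (Davies, 1988; Potapov and Sukochev, 2011).

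## 3 Problem setup and the distortion tensor

### 3.1 Couplings and the two projections

Throughout, $M$ is a Hadamard manifold with curvature tensor $R$ and sectional curvature $-\kappa^2\le K\le0$, where $\kappa>0$. Each $\log_x:M\to T_xM$ is then a $1$-Lipschitz diffeomorphism.

Let $\pi$ be a coupling of $\mu,\nu\in\mathcal P_2(M)$, with conditional laws $\pi(\cdot\mid x)$. Following You (2026), put
$$F_x(z)=\frac12\int d(z,y)^2\,d\pi(y\mid x),\qquad B_\pi(x)=\operatorname*{arg\,min}F_x,\qquad \widetilde B_\pi(x)=\exp_x\int\log_xy\,d\pi(y\mid x).$$
The minimizer is unique and satisfies $\int\log_{B_\pi(x)}y\,d\pi(y\mid x)=0$. The conditional variance is $V_\pi(x)=\min F_x$, and the Monge defect is $V(\pi)=\int V_\pi\,d\mu$. The excess error of a map $T$ is $\Delta_\pi(T)=\int F_x(T(x))\,d\mu(x)-V(\pi)$.

We study the projection gap
$$e_\pi(x):=d\big(B_\pi(x),\widetilde B_\pi(x)\big).$$
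All pointwise statements hold whenever $\pi(\cdot\mid x)$ has a finite second moment.

### 3.2 The normalized chart

To compare distant sources on an equal footing, we normalize their logarithm maps at a common point.

**Definition 1 (Normalized chart and distortion).** For $x,y,z\in M$, set
$$L_{x,z}(y):=(d\exp_x)_{\log_xz}\,(\log_xy-\log_xz)\in T_zM .$$
The distortion tensor is the symmetric bilinear map $\Gamma_{x,z}:=(d\log_x)_z^{-1}\circ(\nabla d\log_x)_z$ on $T_zM$. Thus
$$L_{x,z}(\exp_z(tw))=tw+\tfrac12t^2\,\Gamma_{x,z}(w,w)+O(t^3).\tag{1}$$
Write $\|\Gamma_{x,z}\|=\sup_{|w|=1}|\Gamma_{x,z}(w,w)|$, which by symmetry is also the bilinear norm. We say that $M$ has *bounded distortion with constant $\Lambda>0$* if
$$\|\Gamma_{x,z}\|\le\Lambda\min\{1,\kappa\,d(x,z)\}\qquad\text{for all }x,z\in M.$$

The chart $L_{x,z}$ is an affine function of $\log_x$. With $B=B_\pi(x)$, the barycentric equation therefore gives the exact identity
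$$L_{x,B}\big(\widetilde B_\pi(x)\big)=\int\big(L_{x,B}(y)-\log_By\big)\,d\pi(y\mid x).\tag{2}$$

### 3.3 Geometric regimes

We use two sets of assumptions.

**(S) Symmetric regime.** $M$ is a symmetric space. Examples are hyperbolic spaces, Siegel spaces, their products, and $\mathrm{SPD}(n)$ with $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. For $\mathrm{SPD}(n)$ we take $\kappa=1/\sqrt2$.

**(P) Pinched regime.** $-\kappa^2\le K\le-a^2<0$ and $\|\nabla R\|\le R_1$. In addition, either $\kappa<2a$ or $\dim M=2$.

## 4 Distortion of the logarithm map

By (2), we must bound the nonlinearity of the chart and then convert lengths in the chart into distances. Put
$$\varphi_\Lambda(t):=\frac{e^{\Lambda t}-1-\Lambda t}{\Lambda}.$$

**Lemma 2 (Integrated distortion).** Suppose $M$ has bounded distortion with constant $\Lambda$. For all $x,y,z\in M$:

(i) $|L_{x,z}(y)-\log_zy|\le\min\{1,2\kappa\,d(x,z)\}\,\varphi_\Lambda(d(z,y))$.

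(ii) If $\Lambda|L_{x,z}(y)|\le1/2$, then $d(z,y)\le2|L_{x,z}(y)|$.

### 4.1 Symmetric spaces

In regime (S), the exponentially large factors in $\Gamma$ cancel. What remains is a Lie bracket weighted by a divided difference of $t\coth t$, which can be bounded without reference to the rank.

**Proposition 3 (Bounded distortion of symmetric spaces).** In regime (S), $M$ has bounded distortion with $\Lambda=6\kappa$. On $\mathrm{SPD}(n)$ one may take $\Lambda=1$.

Lemma 2(ii) is local. The next result is a global substitute, analogous to the Koebe growth theorem for univalent functions.

**Proposition 4 (Two-sided growth bound).** Assume regime (S), and put $D=d(z,y)$ and $\ell=|L_{x,z}(y)|$. For every $x$,
$$\frac{D\,(1-e^{-2\kappa D})}{2\kappa}\le\ell^2\le\frac{D\,(e^{2\kappa D}-1)}{2\kappa}.$$
In particular, $D\le\ell+2\kappa\ell^2$.

### 4.2 Pinched manifolds and large scales

Without symmetry, a quadratic error created at distance $s$ before the destination has size at most of order $e^{-2as}$. It is then amplified by at most $e^{\kappa s}$. These contributions are summable when $\kappa<2a$.

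**Proposition 5 (Bounded distortion under pinching).** In regime (P), $M$ has bounded distortion with a constant $\Lambda$ depending only on $a,\kappa,R_1$.

For widely spread destinations we need one further estimate.

**Lemma 6 (Large scales).** In regime (S) or (P), for all $x,y,z$,
$$d(z,y)\le C\Big(1+|\log_xy-\log_xz|+\log\big(1+|L_{x,z}(y)|\big)\Big).$$
The constant depends only on $M$ in regime (S), and only on $a,\kappa,R_1$ in regime (P).

## 5 Source-uniform comparison of the projections

### 5.1 Bounds on the projection gap

From now on $\Lambda$ is the constant of Proposition 3 or Proposition 5. The preceding estimates combine into a bound valid for every source and every spread.

**Theorem 7 (Source-uniform comparison).** In regime (S) or (P), every coupling satisfies
$$e_\pi(x)\le C\log\int\cosh\big(\Lambda\,d(B_\pi(x),y)\big)\,d\pi(y\mid x).$$
In particular, if $\pi(\cdot\mid x)$ is supported within distance $\rho$ of $B_\pi(x)$, then
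$$e_\pi(x)\le C\min\{\rho,\rho^2\}\qquad\text{and}\qquad e_\pi(x)\le C\cosh(\Lambda\rho)\,V_\pi(x).$$
The constants have the dependence stated in Lemma 6.

On symmetric spaces we can remove all dependence on the dimension. We can also retain the gain that comes from a nearby source.

**Theorem 8 (Dimension-free comparison).** Assume regime (S), and define
$$Q_\pi(x):=\min\{1,2\kappa\,d(x,B_\pi(x))\}\int\varphi_\Lambda\big(d(B_\pi(x),y)\big)\,d\pi(y\mid x),$$
where $\Lambda=6\kappa$ in general and $\Lambda=1$ on $\mathrm{SPD}(n)$. Then
$$e_\pi(x)\le Q_\pi(x)+2\kappa\,Q_\pi(x)^2 .$$

For a plan with concentrated rows, the cost of using the tangential projection is therefore of higher order than the Monge defect. The transport cost of the plan does not enter.

**Corollary 9 (Excess representation error).** Assume regime (S) or (P). Suppose almost every conditional law is supported within distance $\rho\le1/\kappa$ of its mean. Then
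$$\Delta_\pi(\widetilde B_\pi)\le C\kappa^2\int V_\pi(x)^2\,d\mu(x)\le C\kappa^2\rho^2\,V(\pi).$$
In regime (S), $C$ is an absolute constant.

### 5.2 Sharpness and the pinching threshold

For $0<\varepsilon<1$, call $(x,y_+,y_-)$ an *$\varepsilon$-failure* if $d(y_+,y_-)\le\varepsilon$ and the coupling of $\delta_x$ with $\frac12(\delta_{y_+}+\delta_{y_-})$ has $e_\pi(x)\ge1/\varepsilon$. This is the only coupling of its marginals, so it is an exact optimal plan.

**Theorem 10 (Failure outside the two regimes).**

(i) For each $\lambda>2$, the metric $dt^2+e^{2t}du^2+e^{2\lambda t}dw^2$ makes $\mathbb R^3$ a homogeneous Hadamard manifold with $-\lambda^2\le K\le-1$. It has an $\varepsilon$-failure for every $\varepsilon$.

(ii) There is an absolute constant $R_1$ such that, for every $\varepsilon$, some Hadamard $3$-manifold with $-4\le K\le-1$ and $\|\nabla R\|\le R_1$ has an $\varepsilon$-failure.

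(iii) For every $\varepsilon$, some Hadamard $3$-manifold with $|K+1|\le\varepsilon$ has an $\varepsilon$-failure.

The spaces in (i) belong to the family of Heintze (1974), and all their curvature derivatives are bounded. Thus symmetry cannot be weakened to homogeneity. Part (ii) shows that Theorem 7, with its stated dependence of constants, is false at $\kappa=2a$. Part (iii) shows that sectional curvature bounds alone give no source-uniform estimate.

Within regime (S), the form of the bounds is also forced.

**Proposition 11 (Optimal orders).**

(i) Let $M$ be symmetric with minimal sectional curvature $-\kappa^2$. For every $r>0$ there are two-point laws with $d(x,B_\pi(x))=r$ and $V_\pi(x)\to0$ along which
$$\lim\frac{e_\pi(x)}{V_\pi(x)}\ge\kappa\coth(\kappa r)-\frac1r\ge\frac3{10}\,\kappa\min\{1,\kappa r\}.$$

(ii) In the hyperbolic plane of curvature $-1$ there are sources and two-point laws of diameter at most $\rho+1$ with $e_\pi(x)\ge\rho-O(1)$ as $\rho\to\infty$. Every moment of positive order of these laws about their means tends to zero.

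By (ii), the linear growth in Theorem 7 is attained, and the exponential moment cannot be replaced by a polynomial one.

## 6 Consequences for row-wise algorithms

A row of a discrete coupling is a law $\sum_jw_j\delta_{y_j}$. Write $B$ for its Fréchet mean and
$$q=\sum_jw_j\,\varphi_\Lambda(d(B,y_j)).$$

### 6.1 The log-Euclidean mean

Theorem 8 applies with any point as the source. Choosing the identity matrix gives the following result.

**Corollary 12 (Log-Euclidean and Karcher means).** Let $Y_j\in\mathrm{SPD}(n)$ have weighted Karcher mean $B$, and put $D_j=d(B,Y_j)$. Then
$$d\Big(B,\ \exp\sum_jw_j\log Y_j\Big)\le q+\sqrt2\,q^2,\qquad q=\sum_jw_j\big(e^{D_j}-1-D_j\big).$$

For concentrated data the bound is asymptotic to $\frac12\sum_jw_jD_j^2$. It is unchanged when all $Y_j$ are replaced by $AY_jA^\top$, however ill-conditioned the invertible matrix $A$ is. By Proposition 11(i), for $n\ge2$ the leading constant is within a factor $\sqrt2$ of the best possible.

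### 6.2 Unit steps from an arbitrary initial point

Repeating the tangential projection gives the standard iteration
$$z_{k+1}=\exp_{z_k}\sum_jw_j\log_{z_k}y_j .$$

**Corollary 13 (Convergence from every initial point).** Assume regime (S) and $\kappa q\le1/4$. For every $z_0\in M$ and $k\ge1$,
$$d(z_k,B)\le\tfrac32\,q\,(3\kappa q)^{k-1}.$$
On $\mathrm{SPD}(n)$ the hypothesis holds whenever all data lie within distance $0.7$ of $B$.

On a non-flat symmetric space the Hessian of the objective is unbounded, so the usual smoothness argument allows no fixed step size for all initial points. Here the first unit step removes all dependence on $z_0$ from the bound.

## 7 Conclusion

On symmetric Hadamard manifolds, the accuracy of the tangential projection is guaranteed by the concentration of the destinations, wherever the source lies. The same holds under strict quarter pinching with bounded curvature derivative, and neither of these two hypotheses can be dropped. This answers the source-uniform form of the comparison problem of You (2026) for symmetric Hadamard manifolds and for classes defined by negative pinching.

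We have not optimized the constant $6$ in Proposition 3. Theorem 10(ii) uses a family of manifolds, and we do not decide whether a single manifold with $-4\le K\le-1$ and bounded $\nabla R$ can fail for every $\varepsilon$. The largest spread for which unit steps converge from every initial point also remains open.

## A Proofs of theoretical results

### A.1 Preliminaries

**Variation formulas.** By Definition 1, a vector field $X$ along a curve $c$ satisfies
$$\frac d{dt}\,d\log_x(X)=d\log_x\big(\nabla_tX+\Gamma_{x,c}(\dot c,X)\big).\tag{3}$$
In particular, $c(t)=\exp_x(b+th)$ satisfies
$$\nabla_t\dot c=-\Gamma_{x,c}(\dot c,\dot c).\tag{4}$$

Let $\gamma(s,t)=\exp_x(s(b+th))$, $T=\partial_s\gamma$, $J=\partial_t\gamma$, and $N=\nabla_tJ$. Primes denote $\nabla_s$. The Jacobi equation is $J''+R(J,T)T=0$, and its two terms have derivatives
$$\nabla_tJ''=N''+(\nabla_TR)(J,T)J+R(J',T)J+2R(J,T)J',$$
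$$\nabla_t\big(R(J,T)T\big)=(\nabla_JR)(J,T)T+R(N,T)T+R(J,J')T+R(J,T)J'.$$
The Bianchi identity gives $R(J,J')T+R(J',T)J=R(J,T)J'$. Hence $G=-N$ solves
$$G''+R(G,T)T=S:=4R(J,T)J'+(\nabla_TR)(J,T)J+(\nabla_JR)(J,T)T,\qquad G(0)=G'(0)=0.\tag{5}$$
By (4), if $J=w$ at the endpoint $z=\exp_xb$, then $G=\Gamma_{x,z}(w,w)$ there. Equation (5) is unchanged by linear rescaling of $s$.

Now use unit speed, with $r=d(x,z)$. The fields $T$ and $rJ(s)/s$ have constant image under $d\log_x$. So (3) gives
$$\Gamma_{x,z}(T,T)=0,\qquad\Gamma_{x,z}(T,w)=-J'(r)+w/r.\tag{6}$$

**Symmetric spaces.** We use the following standard description (Helgason, 1978, Chapters IV–VI). The Lie algebra of the transvection group is $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p=T_xM$ and $\mathfrak k=[\mathfrak p,\mathfrak p]$. A Euclidean factor contributes a central subspace of $\mathfrak p$. The metric extends to an inner product with $\mathfrak k\perp\mathfrak p$, for which $\operatorname{ad}\mathfrak p$ is symmetric and $\operatorname{ad}\mathfrak k$ is skew. We have $\exp_xb=e^bx$, and $e^{sb}$ induces parallel transport along this geodesic. In the resulting frame,
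$$R(u,v)w=-[[u,v],w],\qquad(d\exp_x)_b=\frac{\sinh(\operatorname{ad}b)}{\operatorname{ad}b}.$$

The curvature bound gives $|[u,v]|\le\kappa|u||v|$ on $\mathfrak p$. Since $\operatorname{ad}u$ is symmetric and exchanges $\mathfrak p$ and $\mathfrak k$, it follows that $\|\operatorname{ad}u\|\le\kappa|u|$.

For $X\in\mathfrak k$, the skew operator $\operatorname{ad}X$ therefore has norm at most $\kappa|X|$ on $\mathfrak p$. Its eigenvalues on $\mathfrak k=[\mathfrak p,\mathfrak p]$ are sums of two eigenvalues on $\mathfrak p$, so its norm there is at most $2\kappa|X|$. For arbitrary $X,Y\in\mathfrak g$ we obtain
$$|[X,Y]|^2\le\kappa^2\big(2|X_{\mathfrak k}||Y_{\mathfrak k}|+|X_{\mathfrak p}||Y_{\mathfrak p}|\big)^2+\kappa^2\big(|X_{\mathfrak k}||Y_{\mathfrak p}|+|X_{\mathfrak p}||Y_{\mathfrak k}|\big)^2\le4\kappa^2|X|^2|Y|^2.\tag{7}$$

### A.2 Proof of Lemma 2

(i) Let $c:[0,D]\to M$ be the unit-speed geodesic from $z$ to $y$. In a parallel frame put $E(t)=(d\log_x)_z^{-1}(d\log_x)_{c(t)}$. By (3), $E'=E\,\Gamma(\dot c,\cdot)$, so $\|E(t)\|\le e^{\Lambda t}$. The curve $l(t)=L_{x,z}(c(t))$ satisfies
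$$l(0)=0,\qquad l'(0)=\dot c(0),\qquad l''=E\,\Gamma(\dot c,\dot c).$$

Fix $t$, and put $w=\dot c(t)$ and $n=\log_{c(t)}x$. If $n=0$, then $\Gamma=0$. Otherwise split $w=w^\parallel+w^\perp$ relative to $n$. By (6),
$$|\Gamma(w,w)|=|\Gamma(w^\perp,w+w^\parallel)|\le2\Lambda\kappa\,|n||w^\perp|.$$
The number $|n||w^\perp|$ is the distance from $n$ to the line $\mathbb Rw$. That line contains $\log_{c(t)}z$, so the distance is at most $d(x,z)$. Thus
$$|l''(t)|\le\Lambda e^{\Lambda t}\min\{1,2\kappa\,d(x,z)\},$$
and two integrations prove (i).

(ii) Join $\log_xz$ to $\log_xy$ by a segment parametrized by $[0,1]$. Let $\sigma(t)$ be the speed of its image under $\exp_x$. Then $\sigma(0)=\ell:=|L_{x,z}(y)|$, and $\sigma'\le\Lambda\sigma^2$ by (4). Hence $\sigma(t)\le\ell/(1-\Lambda\ell t)\le2\ell$. ∎

### A.3 Proof of Proposition 3

**An exact formula.** Let $b=\log_xz$. Decompose $w=\sum_\alpha w_\alpha$ along the orthogonal eigenspaces $\mathfrak g_\alpha$ of $\operatorname{ad}b$. On $s\in[0,1]$, the Jacobi field in (5) is
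$$J(s)=\sum_\alpha\frac{\sinh s\alpha}{\sinh\alpha}\,w_\alpha.$$
Since $\nabla R=0$, antisymmetry of the bracket turns (5) into
$$G''-(\operatorname{ad}b)^2G=4[[b,J],J']=\sum_{\alpha,\beta}\frac{2\alpha\beta\,\sinh s(\alpha-\beta)}{\sinh\alpha\,\sinh\beta}\,[w_\alpha,w_\beta].$$
Here $[w_\alpha,w_\beta]\in\mathfrak g_{\alpha+\beta}$. The solution of $g''-(\alpha+\beta)^2g=\sinh s(\alpha-\beta)$ with zero initial data has
$$g(1)=\frac1{4\alpha\beta}\Big(\frac{\alpha-\beta}{\alpha+\beta}\sinh(\alpha+\beta)-\sinh(\alpha-\beta)\Big).$$
Put $H(t)=t\coth t$. The addition formulas give
$$\Gamma_{x,z}(w,w)=\sum_{\alpha,\beta}m(\alpha,\beta)\,[w_\alpha,w_\beta],\qquad m(\alpha,\beta)=\frac{H(\alpha)-H(\beta)}{\alpha+\beta}=\int_0^1H'\big((1-\theta)\alpha-\theta\beta\big)\,d\theta.\tag{8}$$
Vanishing denominators are handled by continuous dependence of the scalar equation on $\alpha,\beta$.

**The uniform bound.** The function $H'$ increases from $-1$ to $1$. So $p=H''/2$ is a probability density, and $H'(u)=\int\operatorname{sgn}(u-t)\,p(t)\,dt$. It follows that
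$$m(\alpha,\beta)=\int m_0(\alpha-t,\beta+t)\,p(t)\,dt,$$
where, for $\alpha'\beta'\ne0$,
$$m_0(\alpha',\beta')=\int_0^1\operatorname{sgn}\big((1-\theta)\alpha'-\theta\beta'\big)\,d\theta=\operatorname{sgn}(\alpha')\Big(1-2\cdot\mathbf 1_{\{\alpha'\beta'>0\}}\frac{\beta'}{\alpha'+\beta'}\Big).$$

Fix $t$ such that all numbers $\alpha'=\alpha-t$ and $\beta'=\beta+t$ are nonzero. This excludes finitely many values. Put
$$X^\pm=\sum_{\pm\alpha'>0}w_\alpha,\qquad Y^\pm=\sum_{\pm\beta'>0}w_\beta,\qquad \Sigma^\pm=\sum_{\pm\alpha'>0,\ \pm\beta'>0}\frac{\beta'}{\alpha+\beta}\,[w_\alpha,w_\beta].$$
Then
$$\sum_{\alpha,\beta}m_0(\alpha',\beta')[w_\alpha,w_\beta]=[X^+-X^-,w]-2\Sigma^++2\Sigma^-.\tag{9}$$
In $\Sigma^\pm$ the ratio lies in $(0,1)$. If $\tau$ is a standard Cauchy random variable, its characteristic function gives
$$\frac{\beta'}{\alpha+\beta}=\mathbb E\cos\big(\tau\log|\beta'|-\tau\log|\alpha+\beta|\big).$$

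Let $Z=\sum_\delta Z_\delta$ be a unit vector in $\mathfrak g$. Form $Y^\pm_c$ and $Y^\pm_s$ by multiplying each component of $Y^\pm$ by $\cos(\tau\log|\beta'|)$ and $\sin(\tau\log|\beta'|)$, respectively. Form $Z_c,Z_s$ in the same way from the components with $\delta\ne0$, using $\tau\log|\delta|$. By (7) and Cauchy–Schwarz,
$$\langle\Sigma^\pm,Z\rangle=\mathbb E\big(\langle[X^\pm,Y_c^\pm],Z_c\rangle+\langle[X^\pm,Y_s^\pm],Z_s\rangle\big)\le2\kappa|X^\pm||Y^\pm|.$$
Also $|X^+-X^-|=|w|$ and $|X^+||Y^+|+|X^-||Y^-|\le|w|^2$. So (9) has norm at most $6\kappa|w|^2$. Averaging over $t$ gives $\|\Gamma_{x,z}\|\le6\kappa$.

**Nearby sources.** Suppose $u=\kappa|b|\le1$. The series $H(t)=\sum_jc_jt^{2j}$ satisfies $\sum_{j\ge1}|c_j|t^{2j}=1-t\cot t$. Its $j$-th term contributes $2j$ monomials of degree $2j-1$ to $m$. In (8), a monomial $\alpha^i\beta^k$ produces $[(\operatorname{ad}b)^iw,(\operatorname{ad}b)^kw]$. Hence (7) yields
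$$\|\Gamma_{x,z}\|\le2\kappa\sum_{j\ge1}2j|c_j|u^{2j-1}\le2\kappa u\Big(\frac1{\sin^21}-\cot1\Big)\le2\kappa u.$$
This proves bounded distortion with $\Lambda=6\kappa$. The same series estimate, together with $|H'|\le1$, shows that $|H'(t)|\le\min\{1,|t|\}$.

**Positive definite matrices.** Here $\mathfrak g=\mathfrak{gl}_n$ with norm $|X|=2\|X\|_F$, and we may take $b$ diagonal. Since $m$ is antisymmetric, (8) reads
$$\Gamma(w,w)_{ij}=2\sum_km(b_i-b_k,\,b_k-b_j)\,w_{ik}w_{kj}.$$
Each coefficient has modulus at most $\min\{1,\kappa|b|\}$. Cauchy–Schwarz in $k$ gives $\|\Gamma(w,w)\|_F\le2\min\{1,\kappa|b|\}\|w\|_F^2$. This is bounded distortion with $\Lambda=1$. ∎

### A.4 Proof of Proposition 4

Put $b=\log_xz$, $v=\log_xy$, and $h=v-b$. Define
$$D(s)=d(e^{sb}x,e^{sv}x),\qquad\omega(s)=e^{-s\operatorname{ad}b}h.$$
The function $D(s)$ is convex and vanishes at $0$, so $D(s)\le D$ on $[0,1]$. Since $h\in\mathfrak p$, we have $|\omega(s)|^2=\langle\cosh(2s\operatorname{ad}b)h,h\rangle$. The identity $\int_0^12(1-s)\cosh(2st)\,ds=(\sinh t/t)^2$ therefore gives
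$$\int_0^12(1-s)\,|\omega(s)|^2\,ds=\ell^2.\tag{10}$$

Fix $s$ and write $e^{-sb}e^{sv}=e^uk$, where $u\in\mathfrak p$ and $k$ fixes $x$. Then $|u|=D(s)$. With $\hat v=\operatorname{Ad}(k)v\in\mathfrak p$,
$$\omega(s)=e^{\operatorname{ad}u}\hat v-b.$$
The isometry $e^{-sb}$ moves the two points to $x$ and $e^ux$. In the parallel frame between them, the two velocities become $b$ and $\hat v$.

Choose an orthonormal basis of $\mathfrak p$ in which $(\operatorname{ad}u)^2$ has eigenvalues $\alpha_i^2$, with $0\le\alpha_i\le\kappa D$. Put $\xi_i^\pm=e^{\pm\alpha_i}\hat v_i-b_i$. Expanding the norm gives
$$|\omega(s)|^2=\tfrac12\sum_i\big((\xi_i^+)^2+(\xi_i^-)^2\big).$$
Both endpoint curves are geodesics, so the second variation of energy is the index form of the connecting Jacobi field:
$$\tfrac12(D(s)^2)''=\sum_i\frac{\alpha_i}{\sinh\alpha_i}\Big((b_i^2+\hat v_i^2)\cosh\alpha_i-2b_i\hat v_i\Big)=\tfrac12\sum_i\big(g(-\alpha_i)(\xi_i^+)^2+g(\alpha_i)(\xi_i^-)^2\big).$$
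Here $g(t)=2t/(1-e^{-2t})$ is positive and increasing. Hence
$$g(-\kappa D)\,|\omega|^2\le\tfrac12(D(s)^2)''\le g(\kappa D)\,|\omega|^2.$$
Integrating against $2(1-s)$ and using (10) gives $g(-\kappa D)\ell^2\le D^2\le g(\kappa D)\ell^2$, which is the two-sided bound.

Finally, $g(t)\le1+2t$ for $t\ge0$. So $D^2\le(1+2\kappa D)\ell^2$, and therefore $D\le\ell+2\kappa\ell^2$. ∎

### A.5 Proof of Proposition 5

Use unit speed and a parallel frame on the geodesic from $x$ to $z$, of length $r$. Let $A(s)$ be the Jacobi tensor on $T^\perp$ with $A(0)=0$ and $A'(0)=I$. By Hessian comparison, the symmetric operator $A'A^{-1}$ lies between $a\coth as$ and $\kappa\coth\kappa s$. With $\sigma(s)=\sinh as$, this gives, for $0<\tau\le s$,
$$\|A(\tau)A(s)^{-1}\|\le\frac{\sigma(\tau)}{\sigma(s)}\le e^{-a(s-\tau)},\qquad\|A(s)A(\tau)^{-1}\|\le\frac{\sinh\kappa s}{\sinh\kappa\tau}.\tag{11}$$

Let $w\perp T$ be a unit vector, so that $J(s)=A(s)A(r)^{-1}w$. The source term in (5) satisfies $|S|\le C(\sigma'/\sigma)|J|^2$. Writing the normal part as $G^\perp=AZ$ gives $(A^\top AZ')'=A^\top S^\perp$. Hence
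$$G^\perp(r)=\int_0^rA(r)A(s)^{-1}\int_0^s\big(A(\tau)A(s)^{-1}\big)^\top S^\perp(\tau)\,d\tau\,ds.$$
By (11), the inner integral has norm at most
$$C|J(s)|^2\int_0^s\frac{\sigma'(\tau)\sigma(\tau)^2}{\sigma(s)^3}\,d\tau\le C|J(s)|^2.$$

The function $t\mapsto t(\coth ts-1)$ is positive and decreasing. So $2a\coth as-\kappa\coth\kappa s\ge2a-\kappa$, and integrating this inequality gives
$$\|A(r)A(s)^{-1}\|\,|J(s)|^2\le\frac{\sinh\kappa r}{\sinh\kappa s}\,\frac{\sigma(s)^2}{\sigma(r)^2}\le e^{-(2a-\kappa)(r-s)}.$$
In dimension two, $A$ is scalar and the left side equals $|J(s)|\le e^{-a(r-s)}$. In either case of (P), we obtain $|G^\perp(r)|\le C\min\{1,r\}$.

The radial part satisfies $\langle G,T\rangle''=\langle S,T\rangle$. Thus
$$|\langle G(r),T\rangle|\le C\int_0^r(r-s)\frac{\sigma'(s)\sigma(s)}{\sigma(r)^2}\,ds=\frac C2\int_0^r\frac{\sigma(s)^2}{\sigma(r)^2}\,ds\le C\min\{1,r\}.$$
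Finally, (6) gives $\Gamma(T,T)=0$ and $|\Gamma(T,w)|\le\kappa\coth\kappa r-1/r\le\kappa\min\{1,\kappa r\}$. All constants depend only on $a,\kappa,R_1$, and bilinearity finishes the proof. ∎

### A.6 Proof of Lemma 6

Put $b=\log_xz$, $v=\log_xy$, $h=v-b$, and $\ell=|L_{x,z}(y)|$.

**Regime (P).** Let $r=|b|$ and $s=a^{-1}\log(1+4\Lambda\ell)$. If $r\le s+2|h|$, the bound $d(z,y)\le2r+|h|$ suffices.

Otherwise write $v=\theta(b+h_1)$ with $h_1\perp b$. Then $|\theta-1|\le|h|/r<1/2$ and $|h_1|\le r$. By the Gauss lemma, $|(d\exp_x)_bh_1|\le2\ell$. Put
$$t=1-s/r,\qquad z'=\exp_x(tb),\qquad y'=\exp_x(t(b+h_1)).$$
By (11), $|L_{x,z'}(y')|\le2\ell e^{-as}\le1/(2\Lambda)$. Lemma 2(ii) then gives $d(z',y')\le1/\Lambda$. Also $d(z,z')=s$ and $d(y,y')=|\theta-t|\,|b+h_1|\le2(|h|+s)$. Adding these three distances proves the claim.

**Regime (S).** Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $b$, and simple roots $\alpha_i$ with $\alpha_i(b)\ge0$. Let $\varpi_i\in\mathfrak a$ be the dual vectors orthogonal to the Euclidean factor. Their norms depend only on $M$. Put $\tau=1+\log(1+\ell)$ and
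$$I=\{i:\alpha_i(b)\ge2\tau\},\qquad c=\tau\sum_{i\in I}\varpi_i,\qquad b_1=\sum_{i\notin I}\alpha_i(b)\varpi_i,\qquad b_0=b-b_1.$$
Then $|c|+|b_1|\le C\tau$. Every positive root $\alpha$ satisfies either $\alpha(b_0)=\alpha(c)=0$ or
$$\alpha(b)\ge\alpha(b_0)\ge2\alpha(c)\ge2\tau.\tag{12}$$

Consider the curve $s\mapsto e^{(1-s)v}e^{sb_0-c}x$ on $[0,1]$. It starts at distance $|c|$ from $y$ and ends at distance $|b_1+c|$ from $z$. Its speed is at most $|e^{\operatorname{ad}(c-sb_0)}(h+b_1)|$. The components of $h+b_1$ that commute with $b_0$ contribute at most $|h|+|b_1|$ to its length.

For a root satisfying (12), put $\lambda=\alpha(b_0)$. The formula for $d\exp_x$ gives $|h_{\pm\alpha}|\le\ell\lambda/\sinh\lambda\le4\ell\lambda e^{-\lambda}$. These two components therefore contribute at most
$$4\ell\lambda e^{-\lambda}\int_0^1\big(e^{\alpha(c)-s\lambda}+e^{s\lambda-\alpha(c)}\big)\,ds\le4\ell\big(e^{\alpha(c)-\lambda}+e^{-\alpha(c)}\big)\le8\ell e^{-\tau}\le8.$$
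Summing over the roots gives $d(z,y)\le|h|+C\tau$. ∎

### A.7 Proofs of Theorems 7 and 8

Write $B=B_\pi(x)$, $\widetilde B=\widetilde B_\pi(x)$, and $\ell=|L_{x,B}(\widetilde B)|$. In both regimes, (2) and Lemma 2(i) give
$$\ell\le\min\{1,2\kappa\,d(x,B)\}\int\varphi_\Lambda(d(B,y))\,d\pi(y\mid x).\tag{13}$$
Together with Proposition 4, this proves Theorem 8.

For Theorem 7, let $W=\int\cosh(\Lambda d(B,y))\,d\pi(y\mid x)$, which we may assume finite. Since $e^t-1-t\le2(\cosh t-1)$, inequality (13) gives $\Lambda\ell\le2(W-1)$. If $W\le5/4$, Lemma 2(ii) yields
$$e_\pi(x)\le\frac{4(W-1)}\Lambda\le\frac5\Lambda\log W.$$
If $W>5/4$, we use the $1$-Lipschitz property of $\log_x$ and Jensen's inequality:
$$|\log_x\widetilde B-\log_xB|\le\int d(B,y)\,d\pi(y\mid x)\le\Lambda^{-1}\log(2W).$$
Lemma 6 then gives $e_\pi(x)\le C\log W$. The last two assertions follow from $\log\cosh t\le\min\{t,t^2/2\}$ and $\cosh t-1\le\frac12t^2\cosh t$. ∎

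### A.8 Proof of Corollary 9

Since $\kappa\rho\le1$, Theorems 7 and 8 give $e_\pi(x)\le C\kappa V_\pi(x)$, with $C$ absolute in regime (S). The Hessian of $\frac12d(\cdot,y)^2$ is at most $1+\kappa d(\cdot,y)$, and $\nabla F_x$ vanishes at $B_\pi(x)$. Therefore
$$F_x(\widetilde B_\pi(x))-V_\pi(x)\le\tfrac12\big(1+\kappa\rho+\kappa e_\pi(x)\big)e_\pi(x)^2\le C\kappa^2V_\pi(x)^2.$$
Integrate over $x$ and use $V_\pi(x)\le\rho^2/2$. ∎

### A.9 Proof of Theorem 10

In each example, $B_\pi(x)$ is the midpoint of $y_+$ and $y_-$. It suffices to keep $d(y_+,y_-)\le\varepsilon$ while making $d(\widetilde B_\pi(x),y_+)$ arbitrarily large.

**(i)** The metric is left-invariant on a semidirect product $\mathbb R\ltimes\mathbb R^2$. Its curvature operator has eigenvalues $-1,-\lambda,-\lambda^2$. Let $x$ be the origin. The geodesic with initial velocity $(\sqrt{1-p^2-q^2},\,p,\,q)$ satisfies
$$\dot u=pe^{-2t},\qquad\dot w=qe^{-2\lambda t},\qquad\dot t=\sqrt{1-p^2e^{-2t}-q^2e^{-2\lambda t}}.$$

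Take $q=1/2$ and $p=\frac12\varepsilon e^{-r}$. Let $y_\pm$ be the points at distance $r$ on the geodesics with parameters $(\pm p,q)$. They differ only in the sign of $u$, and they satisfy $|u|\le p$ and $t\le r$. So $d(y_+,y_-)\le2pe^r=\varepsilon$.

The tangential projection lies at distance $r\sqrt{1-p^2}$ on the geodesic with parameters $(0,q/\sqrt{1-p^2})$. All three points have $t=r+O(1)$. Using $t$ as the parameter,
$$w(\widetilde B_\pi(x))-w(y_+)=\int_0^\infty\bigg(\frac{qe^{-2\lambda t}}{\sqrt{1-p^2-q^2e^{-2\lambda t}}}-\frac{qe^{-2\lambda t}}{\sqrt{1-p^2e^{-2t}-q^2e^{-2\lambda t}}}\bigg)dt+O(e^{-2\lambda r}).$$
The integrand is at least $\frac12p^2q\,e^{-2\lambda t}(1-e^{-2t})$. For large $r$ the difference is therefore at least $c\varepsilon^2e^{-2r}$, with $c>0$.

A path of length $\delta$ from $y_+$ stays in $\{t\ge r-\delta-O(1)\}$. It changes $w$ by at most $C\delta e^{\lambda\delta-\lambda r}$. Hence $\delta=d(\widetilde B_\pi(x),y_+)$ satisfies $\delta e^{\lambda\delta}\ge c'\varepsilon^2e^{(\lambda-2)r}$, which tends to infinity with $r$.

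**A construction for (ii) and (iii).** Let $f_t(\xi)$ be smooth on $\mathbb R\times\mathbb R^2$, and put $U=\nabla^2_\xi f_t$. Assume that $\nabla f_t(0)=0$ and $\|U\|\le2$. Assume also that $f_t=\frac12(a_1\xi_1^2+a_2\xi_2^2)$ for $t\le t_0$, with $a_1,a_2>0$. Give $\mathbb R^3$ the metric
$$dt^2+|d\xi-\nabla f_t(\xi)\,dt|^2.$$
The function $t$ is $1$-Lipschitz and $\log(1+2|\xi|)$ is $2$-Lipschitz, so the metric is complete.

An orthonormal frame is $E_0=\partial_t+\nabla f_t\cdot\nabla_\xi$ together with $E_i=\partial_{\xi_i}$. The Koszul formula gives
$$\nabla_{E_0}E_0=\nabla_{E_0}E_i=0,\qquad\nabla_{E_i}E_0=UE_i,\qquad\nabla_{E_i}E_j=-U_{ij}E_0.$$
Write $\dot U=E_0U$. Because $U$ is a Hessian, $R(E_1,E_2)E_0=0$. The eigenvalues of the curvature operator are therefore
$$-\det U\quad\text{and the eigenvalues of}\quad-(\dot U+U^2).\tag{14}$$
Moreover, $\nabla R$ is bounded in terms of $U,\dot U,\ddot U,\nabla_\xi U,\nabla_\xi\dot U$. We will choose $f$ so that the numbers in (14) are negative.

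Integral curves of $E_0$ are geodesics. Let $\xi^\pm$ solve $\dot\xi=\nabla f_t(\xi)$ with $\xi^\pm(t_0)=(\pm u_0,0)$, and fix $t_*>t_0$. The set $\{t\le t_0,\ \xi_2=0\}$ is a totally geodesic hyperbolic horodisc of curvature $-a_1^2$. Within it, the geodesics from $x_k=(-k,0)$ to $(t_0,\xi^\pm(t_0))$ are mirror images. As $k\to\infty$, their length is $k+t_0+o(1)$, their initial angle with $E_0$ is $O(e^{-a_1k})$, and their final velocities tend to $E_0$.

Prolong them by length $t_*-t_0$, and call the endpoints $y^k_\pm$. By continuity of the geodesic flow, $y_\pm^k\to(t_*,\xi^\pm(t_*))$. The average of $\log_{x_k}y^k_\pm$ is $(k+t_*+o(1))E_0$. So the tangential projections $\widetilde B_k$ tend to $(t_*,0)$. Consequently,
$$\lim_kd(y^k_+,y^k_-)\le|\xi^+(t_*)-\xi^-(t_*)|,\qquad\lim_kd(\widetilde B_k,y^k_+)\ge\tfrac12\log\big(1+2|\xi^+(t_*)|\big).\tag{15}$$

**(ii)** Let $\eta>0$ be small, and put $a_1=1+\eta$, $a_2=2-\eta$, $t_0=0$, and $t_1=2+1/\eta$. Fix a smooth compactly supported $P$ equal to $\xi_1^2\xi_2$ on the unit disc. Let $0\le\chi\le1$ be smooth, supported in $[0,t_1]$, and equal to $1$ on $[1,t_1-1]$, with derivatives bounded independently of $\eta$. For $0<c_0\le1$, set
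$$f_t(\xi)=\tfrac12(a_1\xi_1^2+a_2\xi_2^2)+c_0\chi(t)\,\eta^3P(\xi/\eta).$$
On the support of the last term, $|\nabla f_t|=O(\eta)$. Hence $U-\operatorname{diag}(a_1,a_2)$, $\dot U$, and $\ddot U$ are $O(c_0\eta)$, while $\nabla_\xi U$ and $\nabla_\xi\dot U$ are $O(c_0)$. Fix $c_0$ small enough. By (14), for all small $\eta$ we have $\|U\|\le2$, $-4\le K\le-1$, and $\|\nabla R\|\le R_1$ with $R_1$ absolute.

Take $u_0=\eta^2e^{-a_1t_1}$. While $|\xi|\le\eta$, the two trajectories are mirror images. The trajectory $\xi=\xi^+$ and the ratio $Z=\xi_2/\xi_1^2$ satisfy
$$\dot\xi_1=(a_1+2c_0\chi\xi_2)\xi_1,\qquad\dot Z=c_0\chi-(3\eta+4c_0\chi\xi_2)Z,\qquad Z(0)=0.$$
Thus $Z\ge0$ and $c_0\chi-7\eta Z\le\dot Z\le c_0$. Up to time $t_1$ we obtain $\xi_1\le C\eta^2$ and $\xi_2\le C\eta^3$, so the trajectories do stay in $\{|\xi|\le\eta\}$. At time $t_1$ we have $\xi_1\ge\eta^2$ and $Z\ge c/\eta$.

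After $t_1$ the flow is linear, with $\dot Z=-3\eta Z$. Let $t_*$ be the time at which $\xi_1=\varepsilon/4$. Then $t_*-t_1\le2\log(1/\eta)$, so $Z(t_*)\ge c/(2\eta)$ for small $\eta$. Therefore
$$|\xi^+(t_*)-\xi^-(t_*)|=\varepsilon/2,\qquad|\xi^+(t_*)|\ge\frac{c\,\varepsilon^2}{32\,\eta}.$$
By (15), taking $\eta$ small and then $k$ large proves (ii).

**(iii)** Choose smooth paths $\zeta^\pm:[0,1]\to\mathbb R^2\setminus\{0\}$ that start at $(\pm1,0)$, are distinct at each time, and are constant near both ends. Their endpoints can be chosen within $\varepsilon/2$ of each other and as far from $0$ as desired. They are gradient trajectories of a smooth function $\Phi(\tau,\zeta)$ compactly supported in $(0,1)\times(\mathbb R^2\setminus\{0\})$. To construct it, use cutoffs to make $\Phi$ affine near each moving point, with gradient equal to that point's velocity. Set
$$f_t(\xi)=\tfrac12|\xi|^2+\eta\,e^{2t}\,\Phi(1+\eta t,\,e^{-t}\xi),\qquad t_0=-1/\eta,\qquad t_*=0.$$
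Then $\xi^\pm(t)=e^t\zeta^\pm(1+\eta t)$ are trajectories of $\nabla f_t$. Also $U=I+O(\eta)$ and $\dot U=O(\eta^2)$. For small $\eta$, (14) gives $|K+1|\le\varepsilon$, and (15) proves (iii). ∎

### A.10 Proof of Proposition 11

(i) Give equal mass to $\exp_z(\pm tw)$, where $|w|=1$. The mean is $z$ and $V_\pi(x)=t^2/2$. By (1) and (2),
$$\frac{e_\pi(x)}{V_\pi(x)}\to|\Gamma_{x,z}(w,w)|\qquad(t\to0).$$
For a suitable $w$ this limit equals $\|\Gamma_{x,z}\|$.

Choose orthonormal $T,w_0\in T_zM$ spanning a plane of curvature $-\kappa^2$, and put $x=\exp_z(-rT)$. By minimality, $w_0$ is an eigenvector of $R(\cdot,T)T$. Since $R$ is parallel, (6) gives $|\Gamma_{x,z}(T,w_0)|=\kappa\coth\kappa r-1/r$. The function $\coth u-1/u$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and exceeds $3/10$ at $1$. This gives the last inequality.

(ii) In polar coordinates about $x$, take $y_0=(r,0)$ and $y_1=(r-\rho,\,e^{\rho-r})$. Then $d(y_0,y_1)\le\rho+1$. Give $y_1$ mass $p=e^{-\rho/2}$ and $y_0$ the remaining mass. As $\rho\to\infty$, both $d(B_\pi(x),y_0)$ and every moment about $B_\pi(x)$ tend to zero, uniformly in $r\ge\rho$.

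For fixed $\rho$ and $r\to\infty$, the point $\widetilde B_\pi(x)$ has radius $r'=r-p\rho+o(1)$ and angle $\theta=pe^{\rho-r}(1+o(1))$. The hyperbolic law of cosines gives
$$\cosh d\big(y_0,\widetilde B_\pi(x)\big)\ge\sinh r\,\sinh r'\,(1-\cos\theta)\longrightarrow\tfrac18e^{\rho-p\rho}.$$
Choosing $r$ large for each $\rho$ proves the claim. ∎

### A.11 Proofs of Corollaries 12 and 13

At the identity of $\mathrm{SPD}(n)$, the Riemannian logarithm and exponential are the matrix logarithm and exponential. Corollary 12 follows from Theorem 8 with $x=I$, $\Lambda=1$, and $2\kappa=\sqrt2$.

For Corollary 13, apply Theorem 8 with source $z_k$. Since $2\kappa q\le1/2$,
$$d(z_{k+1},B)\le\tfrac32\,q\,\min\{1,2\kappa\,d(z_k,B)\}.$$
Use the first entry of the minimum for $k=0$ and the second afterwards. On $\mathrm{SPD}(n)$, data within distance $0.7$ of $B$ satisfy $\kappa q\le(e^{0.7}-1.7)/\sqrt2<1/4$. ∎
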